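# The Memory Cost of Maximum Likelihood in Multinomial Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to maintain the maximum likelihood (MLE) confidence set of a multinomial logistic (MNL) model. Lee and Oh (2025) use this set because its radius is independent of the assortment size $K$ and logarithmic in the parameter norm $B$, but they compute it from the whole history. We show that memory polylogarithmic in the horizon suffices, and that $B$ and $K$ reappear in the memory. For long horizons and dimension $d\ge B^2$, the optimal number of bits is, up to polynomial factors,

$$e^{B/2}\ \ (K=1),\qquad e^{\frac{4}{3\sqrt3}B}\,K^{\frac53-\frac{2}{3\sqrt3}}\ \ (2\le K\le e^{\sqrt B}),\qquad e^{2B}\ \ (K\ge e^{2B}).$$

An explicit eight-variable program gives the exponent for every $K\ge2$. The upper bound tracks the log-likelihood to additive error under adaptively chosen assortments. The lower bound holds even for finding one point of the confidence set. We also give bandit instances on which the MLE-based policy has zero regret, while every policy with $o(T/\log^3T)$ bits has linear regret over $T$ rounds.

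## 1 Introduction

In a contextual MNL bandit, an agent repeatedly offers up to $K$ items and sees which one, if any, the user takes. Optimistic policies for this problem rely on a confidence set for the unknown parameter $w^\star\in\mathbb R^d$, where $\|w^\star\|_2\le B$.

Lee and Oh (2025) study two such sets. The first is an ellipsoid around an online estimate. It is stored in $O(d^2)$ numbers, but its radius contains a term $B\sqrt d$ even after a warm-up. The second, following Lee et al. (2024), is a sublevel set of the negative log-likelihood at height $O(d\log(Bt))$. It needs no warm-up, and in their experiments it is more robust to large $B$. Its cost is that all $t$ past rounds are kept.

Work on one-pass methods has avoided this cost by replacing the likelihood set with an ellipsoid. We ask about the likelihood set itself:

- *How many bits must a one-pass learner keep in order to know the MLE confidence set? Is this number, like the radius, free of $\mathrm{poly}(B)$ and $K$?*
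- *Can a learner with fewer bits match the regret of the MLE-based policy on every instance?*

Section 4.1 defines an exponent $\mathcal E_K$. Sections 4.2 and 4.3 show that it answers the first question, and Section 4.4 answers the second. Our contributions are as follows.

- **A one-pass sketch of the likelihood.** Up to polynomial factors, $e^{\mathcal E_K}$ bits suffice to track the log-likelihood on its confidence set to any additive accuracy (Theorem 4.3).
- **A matching lower bound for every $K$.** As many bits are needed to output a single point of the set, even though the model is well specified (Theorem 4.5). The exponent jumps between $K=1$ and $K=2$, and then grows until $K=e^{2B}$.
- **A separation in regret.** On some instances with negligible reward variance, the MLE-based policy has zero regret, and every policy with $o(T/\log^3T)$ bits has regret $\Omega(\sqrt{NT})$ with $N\le T$ items (Theorem 4.6).

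**Table 1.** Memory for confidence sets in the MNL model. The last four rows are both upper and lower bounds when $d\ge B^2$ and $T\ge e^{\mathcal E_K}$, up to $\mathrm{poly}(d,B,\log(KT))$ factors.

| | Set | Range | Memory |
|---|---|---|---|
| Lee and Oh (2025) | online ellipsoid | all $K$ | $O(d^2)$ numbers |
| Lee and Oh (2025) | MLE set | all $K$ | $O(dKT)$ numbers |
| **This work** | MLE set | $K=1$ | $e^{B/2}$ |
| **This work** | MLE set | $2\le K\le e^{\sqrt B}$ | $e^{0.7698\ldots B}K^{1.2817\ldots}$ |
| **This work** | MLE set | $K\ge e^{2B}$ | $e^{2B}$ |
| **This work** | MLE set | all $K$ | $e^{\mathcal E_K}$ |

## 2 Related Work

**Logistic and MNL bandits.** Online confidence ellipsoids were developed by Faury et al. (2022), Zhang and Sugiyama (2023), Lee and Oh (2024; 2025) and Zhang et al. (2025). He et al. (2026) compress the Hessian further. Sawarni et al. (2024) recompute the MLE only rarely, but keep the history. None of these methods maintains the likelihood set in bounded memory.

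**Compressing a likelihood.** Huggins et al. (2016) apply sensitivity sampling (Langberg and Schulman, 2010) to logistic regression on a ball, with sensitivity bounds exponential in the radius. Their error is multiplicative. This is too coarse here, since the loss can be of order $T$ while the confidence set has height $O(d\log(BT))$. Huggins et al. (2017) store all moments up to some degree, and that degree must grow with the accuracy. Frostig et al. (2015) match the risk of the empirical minimizer in one pass over i.i.d. data.

**Memory lower bounds.** Munteanu et al. (2018) prove a nearly linear streaming lower bound for logistic regression with an unbounded parameter. Mai et al. (2021) and Dexter et al. (2024) prove lower bounds for relative error. These results allow arbitrary labels. Like this line of work, we use the one-way indexing problem (Kremer et al., 1999), but our labels must be drawn from the model. To our knowledge, no earlier result identifies the exponent in $B$ or the effect of $K$.

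## 3 Preliminaries

**Notations.** Norms are Euclidean, $\|x\|_A^2=x^\top Ax$, and logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $\phi(u)=e^u-1-u$.

### 3.1 Problem Setting

In round $t\le T$ there are $N$ items, with features $x_{ti}\in\mathbb R^d$ and rewards $r_{ti}\in[0,1]$. The outside option $0$ has $x_{t0}=0$ and $r_{t0}=0$. An assortment $S_t$ of at most $K$ items is offered, and the choice $c_t\in S_t\cup\{0\}$ is drawn from $p_t(\cdot\mid w^\star)$, where

$$p_t(i\mid w)=\frac{\exp(x_{ti}^\top w)}{\sum_{l\in S_t\cup\{0\}}\exp(x_{tl}^\top w)}.$$

Regret is the total expected reward lost against the best assortment of each round. The variance of $r_{tc_t}$ given $S_t$ is $\sigma_t^2$.

**Assumption 3.1.** All features satisfy $\|x_{ti}\|\le1$, and $w^\star\in\mathcal W=\{w:\|w\|\le B\}$ for a known $B\ge1$.

Let $\ell_t(w)=-\log p_t(c_t\mid w)$ and $\mathcal L_t=\sum_{s\le t}\ell_s$. The MLE confidence set of height $\Delta$ is

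$$\mathcal C_t(\Delta)=\Big\{w\in\mathcal W:\ \mathcal L_t(w)\le\min_{\mathcal W}\mathcal L_t+\Delta\Big\}.$$

The *MLE policy* of Lee and Oh (2025) replaces each utility by its maximum over $\mathcal C_{t-1}(\Delta_t)$ and offers the best assortment for those utilities. Here $\Delta_t=\log(1/\delta)+d\log\max\{e,4eB(t-1)/d\}$.

An algorithm *uses $M$ bits* if it carries at most $M$ bits from each round to the next. The round number, a random tape and computation within a round are free.

**Definition 3.2.** A $(\Delta,\epsilon)$-*sketch* of $\mathcal L_t$ is a function $\tilde{\mathcal L}_t:\mathcal W\to\mathbb R\cup\{\infty\}$ that is finite on $\mathcal C_t(\Delta)$ and is within $\epsilon$ of $\mathcal L_t$ wherever it is finite.

A sketch determines all the confidence sets up to height $\Delta$, because for $0\le r\le\Delta$,

$$\mathcal C_t(r)\subseteq\{\tilde{\mathcal L}_t\le\inf\tilde{\mathcal L}_t+r+2\epsilon\}\subseteq\mathcal C_t(r+4\epsilon).$$

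## 4 Main Results

### 4.1 The Memory Exponent

**Definition 4.1.** For $B>0$ and $k\ge0$, let

$$\mathcal E(B,k)=\max_{\alpha,\beta,\gamma}\ \min\left\{\begin{array}{l}(\alpha_1+\beta_1)\gamma_1+\beta_2\gamma_2,\\ (\alpha_0+\beta_0)\gamma_0+k,\\ \alpha_0\gamma_0+k+\min\{k,\beta_2\gamma_2\}\end{array}\right\}.\tag{1}$$

The maximum is over nonnegative $\alpha=(\alpha_0,\alpha_1)$, $\beta=(\beta_0,\beta_1,\beta_2)$ and $\gamma=(\gamma_0,\gamma_1,\gamma_2)$ with $\|\alpha\|,\|\beta\|\le1$ and $\|\gamma\|\le B$. Set $\mathcal E_1=B/2$, and $\mathcal E_K=\mathcal E(B,\log K)$ for $K\ge2$.

The program counts rarely chosen items that some plausible parameter could still make popular. The vectors $\alpha$, $\beta$ and $\gamma$ describe a popular item, a rare item and such a parameter. Index $0$ refers to a direction shared by all rounds, index $1$ to one specific to a round, and index $2$ to one specific to an item.

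The first line of (1) bounds how far one rare item can be lifted above the others. The second bounds how rare the others can be. In the third, the outside option limits the number of rounds, and the inner minimum limits the number of rare items per round.

**Proposition 4.2.** *Let $c_0=4/(3\sqrt3)$ and $c_1=5/3-c_0/2$. The function $\mathcal E(B,\cdot)$ is concave, and it equals $2B$ for $k\ge2B$. For $0\le k\le2B$,*

$$c_0B+(1-c_0/2)k\ \le\ \mathcal E(B,k)\ \le\ \min\{c_0B+c_1k,\ B+k/2\},$$

*and $\mathcal E(B,k)=c_0B+c_1k-O(k^2/B)$.*

The proof is in Appendix A.

### 4.2 One-Pass Sketch of the Likelihood

**Anchors.** We expand each loss around an online estimate. Let $v_0=0$, $A_1=2I$, $\eta=10B^2$ and

$$v_t=\arg\min_{w\in\mathcal W}\ \ell_t(w)+\tfrac12\|w-v_{t-1}\|_{A_t}^2,\qquad A_{t+1}=A_t+\eta^{-1}\nabla^2\ell_t(v_t).\tag{2}$$

Let $q_{ti}=p_t(i\mid v_t)$ and $a_t=\sum_iq_{ti}x_{ti}$, and let $h_t\in[0,\log(K+1)]$ be the entropy of $q_t$. Then $\log q_{ti}=(x_{ti}-a_t)^\top v_t-h_t$, and direct calculation gives

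$$\ell_t(w)=\ell_t(v_t)+\langle\nabla\ell_t(v_t),w-v_t\rangle+\log(1+Y_t(w)),\tag{3}$$

$$Y_t(w)=\sum_{i\in S_t\cup\{0\}}q_{ti}\,\phi\big((x_{ti}-a_t)^\top(w-v_t)\big).$$

Thus $\mathcal L_t=\mathrm{Aff}_t+F_t$, where $\mathrm{Aff}_t$ is affine and $F_t=\sum_{s\le t}\log(1+Y_s)\ge0$. We store $\mathrm{Aff}_t$ and subsample the summands of the $Y_s$.

**Terms.** A stored *term* $j$ consists of a round $s=s(j)$, the header $(a_s,v_s,h_s)$, a feature $b_j$ from that round and an integer level $n_j\ge0$. Define

$$u_j(w)=(b_j-a_s)^\top(w-v_s),\qquad\omega_j=2^{n_j}e^{(b_j-a_s)^\top v_s-h_s},\qquad f_j=\omega_j\,\phi(u_j).\tag{4}$$

Let $u_s^\circ,\omega_s^\circ,f_s^\circ$ be the same quantities with feature $0$ and level $0$. They describe the outside option and depend only on the header.

Put $\tilde Y_s=\sum_{j:s(j)=s}f_j$ and $\tilde F=\sum_s\log(1+\tilde Y_s)$. Given parameters $\Gamma$ and $\tau$, let

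$$\mathcal R=\Big\{w\in\mathcal W:\ \tilde F(w)\le\Gamma,\ \ \sum_s\log(1+f_s^\circ(w))\le\Gamma\Big\},$$

where the sum runs over rounds that have a stored term. A term $j$ is *heavy* if $f_j(w)>\tau\,(1+\tilde Y_{s(j)}(w))$ for some $w\in\mathcal R$. Such a $w$ is its *witness*.

> **Algorithm 1** (the parameters $\Gamma,\tau,H$ are set in Appendix B). In round $t$:
>
> 1. Compute $v_t$ and $A_{t+1}$ by (2), and update $\mathrm{Aff}_t$.
> 2. Insert one term at level $0$ for each $i\in S_t\cup\{0\}$.
> 3. While some stored term is not heavy, pick one and toss a fair coin. Delete the term on tails, and raise its level by one on heads. Abort if a level reaches $H$.
> 4. Report $\tilde{\mathcal L}_t=\mathrm{Aff}_t+\tilde F$ where $\tilde F\le(\Gamma-1)/2$, and $\tilde{\mathcal L}_t=\infty$ elsewhere.

**Theorem 4.3 (Upper bound).** *Let $\Delta\ge1$ and $\epsilon,\delta\in(0,1)$. Under Assumption 3.1, Algorithm 1 can be implemented with*

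$$e^{\mathcal E_K}\cdot\mathrm{poly}\big(d,B,\Delta,1/\epsilon,\log(KT/\delta)\big)$$

*bits. With probability at least $1-\delta$, it reports a $(\Delta,\epsilon)$-sketch of $\mathcal L_t$ for every $t\le T$. Features and assortments may depend on the entire past, including the algorithm's coin tosses.*

**Discussion of Theorem 4.3.** Since adaptivity is allowed, the MLE policy can be run from the sketch, using a set that lies between $\mathcal C_{t-1}(\Delta_t)$ and $\mathcal C_{t-1}(\Delta_t+4\epsilon)$. This requires no warm-up and no assumption on the contexts. The theorem concerns memory only. Testing heaviness is a nonconvex problem, and we make no claim about running time.

**Proof sketch of Theorem 4.3.** The full proof is in Appendix B.

**1) The remainder is small.** On the confidence set, $F_t$ is polynomially bounded, although $\mathcal L_t$ may be of order $t$. Subtracting a Taylor expansion is the control variate idea of subsampling MCMC (Bardenet et al., 2017). Our bound adapts the Gaussian mixture and Ville argument of Lee and Oh (2025) and Zhang et al. (2025) to an implicit update like that of Faury et al. (2022).

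**2) Thinning is accurate.** The errors are controlled by martingales with small increments, as in resparsification (Kyng et al., 2017).

**3) Few terms are heavy.** This is the main step. We split features and witnesses into an overall mean, a between-round part and a within-round part. The norms of these parts form a feasible point of (1). Apart from cases that are bounded directly, its value is at least the logarithm of the number of heavy terms, up to lower-order terms.

**Remark 4.4** (Comparison to the adaptive warm-up). The warm-up of Lee and Oh (2025) also singles out rounds with uncertain utilities. Their number is bounded in terms of $1/\kappa=O(K^2e^{3B})$, where $\kappa$ is the worst-case curvature. Algorithm 1 keeps only items whose uncertainty can change the likelihood, and this gives a smaller exponent.

### 4.3 Matching Lower Bound

**Theorem 4.5 (Lower bound).** *Let $d\ge5$ and $\Delta\ge1$. Suppose an algorithm using $M$ bits outputs a point of $\mathcal C_T(\Delta)$ with probability at least $3/4$, for every $w^\star$ and every fixed sequence of assortments satisfying Assumption 3.1. Then, for a universal $c>0$,*

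$$M+1\ \ge\ c\,\min\Big\{\frac T\Delta,\ \ \Delta^{-8}\exp\big(\mathcal E_K-24B^2/d\big)\Big\}.$$

**Discussion of Theorem 4.5.** With Theorem 4.3 and Proposition 4.2, this proves the last four rows of Table 1. It also shows that an online confidence bound cannot be upgraded to a likelihood guarantee. For $d=\lceil B^2\rceil$ and $T=\lceil e^{2B}\rceil$, any estimator with $\mathrm{poly}(d,B,\log T)$ bits misses the maximum log-likelihood by $e^{\Omega(B)}$ on some instance, with probability at least $1/4$. The proof is in Appendix C.

### 4.4 Consequence for Regret

**Theorem 4.6.** *Let $T$ be sufficiently large, $2\le N\le T$ and $K=1$. There is a distribution over instances, with $d=O(\log T)$, $B=O(\log^{3/2}T)$ and contexts fixed in advance, such that:*

1. *every policy has $\sum_t\sigma_t^2\le1/T$;*
2. *the MLE policy with $\delta=1/T$ has zero regret with probability at least $1-1/T$;*
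3. *every policy using at most $cT/\log^3T$ bits has expected regret at least $c\sqrt{NT}$, for a universal $c>0$.*

**Discussion of Theorem 4.6.** For $N=T$ the gap is between zero and linear regret. The lower bound applies even to policies designed for this distribution. On these instances the leading term of a variance-dependent bound is negligible, so all of a small-memory policy's regret falls in the $1/\kappa$ term. The MLE policy does not incur that term here. The proof is in Appendix D.

## 5 Conclusion

The MLE confidence set can be maintained in memory polylogarithmic in the horizon. In high dimension the price is $e^{\mathcal E_K}$ bits, up to polynomial factors. We have not determined the exponent when $d=O(B)$, nor whether the sketch can be updated in time polynomial in its size.

# Appendix

## A Proof of Proposition 4.2

Use the squares of the coordinates of $\alpha,\beta,\gamma$ as variables. The constraints become linear, and each product in (1) becomes a geometric mean. The objective is then jointly concave in these variables and $k$, so $\mathcal E(B,\cdot)$ is concave. By homogeneity, take $B=1$.

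**Upper bounds.** The first line of (1) is at most $2$. The average of the first two lines is at most $1+k/2$. Next, weight the first line by $1/3$ and the third by $2/3$, and use

$$\tfrac23\min\{k,\beta_2\gamma_2\}\le(\tfrac{c_0}2-\tfrac13)\beta_2\gamma_2+(1-\tfrac{c_0}2)k.$$

The result is $c_1k$ plus the inner product of $\gamma$ with $\big(\tfrac23\alpha_0,\tfrac13(\alpha_1+\beta_1),\tfrac{c_0}2\beta_2\big)$. The squared norm of that vector is at most

$$\tfrac49(1-\alpha_1^2)+\tfrac19(\alpha_1+\beta_1)^2+\tfrac4{27}(1-\beta_1^2)=\tfrac1{27}\big(16-(3\alpha_1-\beta_1)^2\big)\le c_0^2.\tag{5}$$

**Lower bounds.** For $k\ge2$, the choice $\alpha_1=\beta_1=\gamma_1=1$ has value $2$. For $k=0$, take

$$\alpha=(\sqrt8/3,\,1/3),\qquad\beta=(0,1,0),\qquad\gamma=(\cos\theta_0,\sin\theta_0,0),\qquad\sin\theta_0=1/\sqrt3.$$

This has value $c_0$. Concavity gives the stated chord.

For small $k$, keep $\alpha$ and take

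$$\beta=\big(2k,\sqrt{1-2k-4k^2},\sqrt{2k}\big),\qquad\gamma_2=\sqrt{k/2},\qquad(\gamma_0,\gamma_1)=\sqrt{1-k/2}\,(\cos\theta,\sin\theta),$$

with $\theta=\theta_0+yk$. Up to $O(k^2)$, the first line is $c_0+k(1-c_0+\sqrt2c_0y)$ and the third is $c_0+k(2-c_0/4-c_0y/\sqrt2)$. The second line exceeds the third because $\gamma_0>1/2$. The constant $y$ that equalizes the two slopes makes both equal to $c_1$. For $k$ bounded away from zero, the expansion is trivial. ∎

## B Proof of Theorem 4.3

Set

$$G=44B^2d\log\frac{3(T+1)}\delta,\qquad\Gamma=4\Delta+2G+3,\qquad H=\Big\lceil\log_2\frac{3T(K+1)}\delta\Big\rceil.$$

Write $\tilde F_t$ for $\tilde F$ at the end of round $t$. On $\mathcal W$, every argument of $\phi$ satisfies $|u|\le4B$. In this range,

$$\frac{u^2}{6B}\le\phi(u),\qquad e^u\le2\phi(u)+2,\qquad\phi(u)\le\begin{cases}u^2&u\le1,\\ e^u&u>1.\end{cases}\tag{6}$$

The first inequality follows from $\phi(u)\ge u^2/(2+|u|)$.

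### B.1 Main Proof of Theorem 4.3

**Lemma B.1.** *With probability at least $1-\delta/3$, for all $t\le T$ and $w\in\mathcal W$,*
$$F_t(w)\le2\big(\mathcal L_t(w)-\mathcal L_t(w^\star)\big)+G.$$

**Lemma B.2.** *For a suitable $\tau$ with $1/\tau\le\mathrm{poly}(d,B,\Gamma,H,1/\epsilon)$, the following holds with probability at least $1-2\delta/3$. The algorithm does not abort, and $|\tilde F_t(w)-F_t(w)|\le\epsilon$ for all $t\le T$ and $w\in\mathcal W$ with $F_t(w)\le\Gamma-1$.*

**Lemma B.3.** *While all levels are below $H$, at most $e^{\mathcal E_K}\,\mathrm{poly}(d,B,\Gamma,H,1/\tau)$ stored terms are heavy.*

**Correctness.** Assume the events of Lemmas B.1 and B.2. If $w\in\mathcal C_t(\Delta)$, then $F_t(w)\le2\Delta+G$. Hence $\tilde F_t(w)\le2\Delta+G+1=(\Gamma-1)/2$, and $\tilde{\mathcal L}_t(w)$ is finite.

Conversely, suppose $\tilde F_t(w)\le(\Gamma-1)/2$. Since $F_t(w^\star)\le G$, we have $\tilde F_t(w^\star)\le G+1$. Each $\tilde Y_s$ is convex and nonnegative, and $\log(1+\cdot)$ is subadditive. So on the segment from $w^\star$ to $w$,

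$$\tilde F_t\le\tilde F_t(w^\star)+\tilde F_t(w)\le\Gamma-3.$$

If $F_t(w)>\Gamma-1$, some point of the segment has $F_t=\Gamma-1$ and hence $\tilde F_t\ge\Gamma-2$, a contradiction. Thus $F_t(w)\le\Gamma-1$, and $|\tilde{\mathcal L}_t(w)-\mathcal L_t(w)|\le\epsilon$.

**Memory.** Step 3 terminates because each toss deletes a term or raises a level. Afterwards all stored terms are heavy, so Lemma B.3 bounds their number. Each takes $O(d)$ numbers, and the rest of the state takes $O(d^2)$.

**Finite precision.** It suffices to keep $O(B+\log(dKT/\epsilon))$ bits per number.

- Round $v_t$ toward zero before using it, and round $A_{t+1}$ upward in the semidefinite order by at most $I/T$. Inequality (7) below then holds up to $O(B^2/T)$, and the rest of that proof is unchanged.
- Round $a_t$, $h_t$, the features $b_j$ and the affine coefficients toward zero. This preserves the norm bounds and changes $F_t$ and $\mathrm{Aff}_t$ by at most $\epsilon/4$ each. Lemmas B.2 and B.3 apply to the rounded terms, because they use only (4), the norm bounds and $0\le h_s\le\log(K+1)$.

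Replacing $\epsilon$ by $\epsilon/2$ and enlarging $G$ by a constant factor absorbs these errors. ∎

### B.2 Proofs of Lemmas for Theorem 4.3

#### B.2.1 Proof of Lemma B.1

Write $D_t=\log(1+Y_t)$ and $\Sigma_t=\nabla^2\ell_t(v_t)\preceq I$. For $w\in\mathcal W$, let $V=\|w-v_t\|_{\Sigma_t}^2\le4B^2$. By (6), $Y_t(w)\ge V/(6B)$, so

$$D_t(w)\ge\frac V{6B+V}\ge\frac V\eta.$$

By (3) and first-order optimality in (2),

$$\ell_t(v_t)-\ell_t(w)+D_t(w)\le\tfrac12\big(\|w-v_{t-1}\|_{A_t}^2-\|w-v_t\|_{A_t}^2-\|v_t-v_{t-1}\|_{A_t}^2\big).$$

Let $\mu_t=\ell_t(v_t)+\frac12\|v_t-v_{t-1}\|_{A_t}^2$. The last two displays give

$$\tfrac12D_t(w)\le\ell_t(w)-\mu_t+\tfrac12\big(\|w-v_{t-1}\|_{A_t}^2-\|w-v_t\|_{A_{t+1}}^2\big).\tag{7}$$

Summing yields $\frac12F_t(w)\le\mathcal L_t(w)-\sum_{s\le t}\mu_s+B^2$.

Let $\bar\ell_t=-\log\mathbb E\,p_t(c_t\mid v_{t-1}+\xi)$, where $\xi\sim\mathcal N(0,A_t^{-1})$. This mixture is a distribution on choices that is fixed before $c_t$ is drawn. Hence $\exp\sum_{s\le t}(\ell_s(w^\star)-\bar\ell_s)$ is a nonnegative martingale with mean one. By Ville's inequality, with probability at least $1-\delta/3$,

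$$\mathcal L_t(w^\star)-\sum_{s\le t}\bar\ell_s\le\log(3/\delta)\quad\text{for all }t.$$

Changing measure to $\mathcal N(v_t,A_t^{-1})$ and applying Jensen's inequality gives $\bar\ell_t\le\mu_t+\mathbb E\,D_t(v_t+\xi)$. Since $\|x_{ti}-a_t\|_{A_t^{-1}}^2\le2$,

$$\mathbb E\,D_t(v_t+\xi)\le\mathbb E\,Y_t(v_t+\xi)=\sum_iq_{ti}\Big(e^{\frac12\|x_{ti}-a_t\|_{A_t^{-1}}^2}-1\Big)\le\operatorname{tr}(A_t^{-1}\Sigma_t)\le2\eta\log\frac{\det A_{t+1}}{\det A_t}.$$

So $\sum_{s\le t}(\bar\ell_s-\mu_s)\le20B^2d\log(1+T)$. Adding the three bounds proves the lemma. ∎

#### B.2.2 Proof of Lemma B.2

A given term reaches level $H$ with probability at most $2^{-H}$. The algorithm therefore aborts with probability at most $\delta/3$.

Fix $w\in\mathcal W$ and drop it from the notation. The *stake* of a toss for term $j$ is $f_j/(1+Y_{s(j)})$, evaluated just before the toss. Give it sign $+$ on heads and $-$ on tails. Let $X_s$ be the running sum of signed stakes for terms of round $s$, and $Z_n$ the running sum for tosses made at level $n$. Then

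$$X_s=\frac{\tilde Y_s-Y_s}{1+Y_s},\qquad\tilde F-F_t=\sum_s\log(1+X_s),\qquad\sum_sX_s=\sum_nZ_n.$$

Put $\nu=\epsilon/(8H\Gamma)$. Stop when the algorithm aborts, or an insertion makes $F_t>\Gamma-\frac12$, or some $|X_s|$ or $|Z_n|$ exceeds $\nu$. Before stopping, $|\sum_sX_s|\le H\nu\le\frac12$, and

$$\sum_s|X_s|\le\sum_sX_s+2\sum_s\frac{Y_s}{1+Y_s}\le H\nu+2F_t\le2\Gamma.$$

Using $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$, we obtain

$$|\tilde F-F_t|\le H\nu+2\Gamma\nu\le\epsilon/2.\tag{8}$$

Also $f_s^\circ\le Y_s$, so $w\in\mathcal R$. A tossed term is not heavy, so its stake is at most $\tau(1+X_{s(j)})\le2\tau$.

The total stake at level $0$ is at most $F_t$. A term reaches level $n+1$ only by doubling at level $n$. Hence the total stake at level $n+1$, including a pending toss, is at most the total at level $n$ plus $Z_n$. Each level therefore has total stake at most $F_t+H\nu\le\Gamma$. The squared stakes, up to and including the stopping toss, sum to at most $2\tau H\Gamma$.

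The stakes are predictable and the signs are fair. By the maximal Azuma–Hoeffding inequality, each of the $T+H$ stopped sums exceeds $\nu$ in absolute value with probability at most $2\exp(-\nu^2/(4\tau H\Gamma))$.

Finally, $F_t$ and $\tilde F_t$ are $\Lambda$-Lipschitz on $\mathcal W$ for a deterministic $\Lambda=e^{O(B+H)}$. Take an $\epsilon/(4\Lambda)$-net $\mathcal N$ of $\mathcal W$ with $\log|\mathcal N|=O(d(B+H+\log(1/\epsilon)))$, and set

$$\tau=\frac{\nu^2}{4H\Gamma\log\big(6(T+H)|\mathcal N|/\delta\big)}.$$

Outside a further event of probability $\delta/3$, no sum exceeds $\nu$ at any net point before stopping. Since $F_t$ is nondecreasing in $t$, (8) then holds at every net point with $F_t\le\Gamma-\frac12$. The Lipschitz bound extends this to the claim. ∎

#### B.2.3 Proof of Lemma B.3

Here $P$ denotes a polynomial in $d,B,\Gamma,H,1/\tau$ that may change from line to line. We write $x\lesssim y$ for $x\le y+\log P$, and $k=\log K$.

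We use the standard leverage score bound. For any finite family of affine functions $g_l$ on $\mathbb R^d$, there are $\lambda_l\ge0$ with $\sum_l\lambda_l\le d+1$ and $g_l^2\le\lambda_l\sum_{l'}g_{l'}^2$ everywhere.

**Step 1: A regular subfamily.** Fix a witness $w_j$ for each heavy term $j$. Call a round $s\ne s(j)$ *bad for $j$* if $\tilde Y_s(w_j)>1$ or $f_s^\circ(w_j)>1$. As $w_j\in\mathcal R$, at most $3\Gamma$ rounds are bad for $j$.

Sample each round independently with probability $1/(6\Gamma)$. Keep $j$ if its round is sampled and none of its bad rounds is. This has probability at least $1/(12\Gamma)$. So there is a subfamily, containing that fraction of the heavy terms, in which no member's round is bad for another member.

Losing another factor $P$, we may assume that all members agree in

$$n_j,\quad\lfloor h_s\rfloor,\quad\lfloor a_s^\top v_s\rfloor,\quad\lfloor b_j^\top v_s\rfloor,\quad\mathbb 1\{u_j(w_j)\le1\},\quad\mathbb 1\{|u_s^\circ(w_j)|\le1\},\tag{9}$$

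where $s=s(j)$. By dyadic grouping, we may also assume that the family consists of $m_1$ rounds with exactly $m_2\le K+1$ terms each. It suffices to prove $\log m\lesssim\mathcal E_K$ for $m=m_1m_2$.

From now on, sums run over this family, and $l\sim j$ means $s(l)=s(j)$. By (9), all $\omega_j$ are within a constant factor of one number $\omega$, and all $\omega_s^\circ$ are within a constant factor of one number $\omega^\circ$. Heaviness and the inequality $x\le2\log(1+x)$ on $[0,1]$ give, for every $j$,

$$\sum_{l\not\sim j}f_l(w_j)\le P,\qquad1+\sum_{l\sim j}f_l(w_j)\le Pf_j(w_j),\qquad\sum_{s\ne s(j)}f_s^\circ(w_j)\le P.\tag{10}$$

**Step 2: The total weight is small.** Take leverage scores for the functions $u_l$. Choose the round with the least total score, which is at most $(d+1)/m_1$. In it, choose the term $j$ with the least score, which is at most $(d+1)/m$. At the point $w_j$, (6) and (10) give

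$$m\,u_j^2\le(d+1)\sum_lu_l^2\le P\sum_l\phi(u_l)\le P\phi(u_j).\tag{11}$$

Heaviness implies $u_j(w_j)\ne0$. If $u_j(w_j)\le1$, then (6) and (11) give $m\le P$, and we are done. So, by (9), assume $u_l(w_l)>1$ for all $l$.

Now (6) and (11) give $m\le Pe^{u_j}$ and $\sum_{l\sim j}e^{u_l}\le Pe^{u_j}$ at $w_j$. For $l\sim j$, (9) gives $u_j-u_l\le2B+1$. Hence $m_2\le Pe^{2B}$, and by Proposition 4.2,

$$\log m_2\lesssim\min\{k,2B\}\le\mathcal E_K.$$

We are therefore done unless $m_1\ge2(d+1)B$, which we now assume. The chosen round then contributes at most half of $\sum_lu_l^2$. So at $w_j$,

$$m\le m\,u_j^2\le2(d+1)\sum_{l\not\sim j}u_l^2\le P/\omega.$$

**Step 3: Averaging.** Let

$$z_l(w)=\log\omega_l+u_l(w)=(b_l-a_{s(l)})^\top w+n_l\log2-h_{s(l)}.$$

Since $m\omega\le P$, (6) and (10) give, for every $j$,

$$\sum_{l\not\sim j}e^{z_l(w_j)}\le P,\qquad1+\sum_{l\sim j}e^{z_l(w_j)}\le Pe^{z_j(w_j)}.$$

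Let $\bar z$ be the average of all the $z_l$, and $\bar z_s$ their average in round $s$. At any $w\in\mathcal W$, the values $z_l(w)$ lie in an interval of length $4B+1$. As $m_1\ge B$, omitting one round changes their average by $O(1)$. Jensen's inequality therefore gives

$$\log m\lesssim-\bar z(w_j),\qquad0\lesssim z_j(w_j),\qquad\log m_2\lesssim z_j(w_j)-\bar z_{s(j)}(w_j).\tag{12}$$

Let $\mathbb E$ denote the average over $j$. For a vector $g$ depending on $j$, define

$$g^{(0)}=\mathbb Eg,\qquad g^{(1)}=\mathbb E[g\mid s(j)]-\mathbb Eg,\qquad g^{(2)}=g-\mathbb E[g\mid s(j)].$$

Parts with different indices are orthogonal in $L^2$. Let $\alpha_i,\beta_i,\gamma_i$ be the $L^2$ norms of the $i$-th parts of $a_{s(j)}$, $b_j$ and $w_j$. Then $\alpha_2=0$, $\|\alpha\|,\|\beta\|\le1$ and $\|\gamma\|\le B$.

Average (12) over $j$ and apply Cauchy–Schwarz. The sum of the first two inequalities gives

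$$\log m\lesssim\mathbb E\langle b^{(1)}-a^{(1)},w^{(1)}\rangle+\mathbb E\langle b^{(2)},w^{(2)}\rangle\le(\alpha_1+\beta_1)\gamma_1+\beta_2\gamma_2.\tag{13}$$

The first alone, with $n_l\ge0$ and $h_s\le\log(K+1)$, gives

$$\log m\lesssim\langle a^{(0)}-b^{(0)},w^{(0)}\rangle+k\le(\alpha_0+\beta_0)\gamma_0+k.\tag{14}$$

The third, with $m_2\le K+1$, gives

$$\log m_2\lesssim\min\{k,\beta_2\gamma_2\}.\tag{15}$$

If $K=1$, then $\|b_j-a_{s(j)}\|\le1$. Adding the middle expressions of (13) and (14) and applying Cauchy–Schwarz gives $2\log m\lesssim B$, as required. Assume now that $K\ge2$.

**Step 4: The outside option.** Let $U_j=\sum_{s\ne s(j)}u_s^\circ(w_j)^2$. By (6) and (10), $U_j\le P_1/\omega^\circ$ for a fixed polynomial $P_1$.

*Case 1: $m_1\omega^\circ\le2(d+1)P_1$.* We have $\omega_s^\circ e^{u_s^\circ(w)}=e^{-a_s^\top w-h_s}$, so (6) and (10) give

$$\sum_{s\ne s(j)}e^{-a_s^\top w_j-h_s}\le P\quad\text{for every }j.$$

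Jensen's inequality and averaging, as in Step 3, give $\log m_1\lesssim\alpha_0\gamma_0+k$. Together with (13)–(15), this bounds $\log m$ by each line of (1). Hence $\log m\lesssim\mathcal E_K$.

*Case 2: $m_1\omega^\circ>2(d+1)P_1$.* Now $U_j\le m_1/(2(d+1))$ for every $j$. Among the functions $u_s^\circ$, one has leverage score $\lambda\le(d+1)/m_1\le\frac12$. A term $j$ of that round satisfies $u_{s(j)}^\circ(w_j)^2\le2\lambda U_j\le1$. By (9), $|u_{s(j)}^\circ(w_j)|\le1$ for every $j$.

The average $\bar u^\circ$ over rounds satisfies $\bar u^\circ(w_j)^2\le(1+U_j)/m_1\le1$. Therefore

$$\big|\mathbb E\langle a^{(1)},w^{(1)}\rangle\big|=\big|\mathbb E[u_{s(j)}^\circ(w_j)-\bar u^\circ(w_j)]\big|\le2.$$

So (13) improves to $\log m\lesssim\sqrt{1-\beta_0^2}\sqrt{B^2-\gamma_0^2}$. This is at most $B$, which suffices if $k\ge2B$. If $k<2B$, add $2/3$ of this inequality to $1/3$ of (14):

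$$\log m\lesssim B\sqrt{\tfrac49(1-\beta_0^2)+\tfrac19(1+\beta_0)^2}+\frac k3\le c_0B+\frac k3\le\mathcal E_K.$$

The second inequality is (5) with $(\alpha_1,\beta_1)$ replaced by $(\beta_0,1)$. The last is Proposition 4.2. ∎

## C Proof of Theorem 4.5

Let $R=\lceil10^4\Delta\rceil$ and $g=\log(1200R)$, so $e^g=O(\Delta)$. If $T<2R$ or $B\le2g$, the claim holds for small enough $c$. Assume otherwise, and first let $K\ge2$.

**Step 1: Normalizing the program.** Let $k=\log K$ and $L=\mathcal E(B-2g,k)$. Rescaling $\gamma$ shows that $L\ge\mathcal E_K-4g$. Take a maximizer for $L$, and write $Q_1=(\alpha_1+\beta_1)\gamma_1$ and $Q_2=\beta_2\gamma_2$. We can arrange, for some $k'\in[0,k]$, that

$$Q_1+Q_2=L=(\alpha_0+\beta_0)\gamma_0+k',\qquad\alpha_0\gamma_0+k'+\min\{k,Q_2\}\ge L.\tag{16}$$

Start from $k'=k$. Decrease $\gamma_1$, and then $\gamma_2$ if necessary, until the first equality holds. If $\gamma_2$ changes, then $Q_2=L$ at the end. In that case $\min\{k,Q_2\}$ is either unchanged or equal to $L$, so the inequality survives.

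Next decrease $\beta_0$, then $\alpha_0$, then $k'$, until the second equality holds. If $\alpha_0$ or $k'$ changes, then $\beta_0=0$, and the inequality follows from that equality.

Put $L_2=\min\{k,Q_2\}$ and $L_1=L-L_2$. By (16),

$$\alpha_0\gamma_0+k'\ge L_1\ge Q_1\ge\alpha_1\gamma_1.\tag{17}$$

**Step 2: The instance.** Let $n=\lfloor(d-3)/2\rfloor\ge d/6$, $\mu=e^{2B^2/n}$ and

$$m_1=\min\big\{\lfloor T/R\rfloor-1,\ \lceil e^{L_1-2g}/\mu\rceil\big\},\qquad m_2=\lceil e^{L_2-2g}/\mu\rceil.$$

For $s\in[m_1]$ and $i\in[m_2]$, draw signs $\chi_{si}$ and vectors $\zeta_s,\zeta'_{si}\in\{\pm n^{-1/2}\}^n$. Draw an index $(J,I)\in[m_1]\times[m_2]$. All draws are uniform and independent. With $\iota=\sqrt{g/B}$ and $\rho=\sqrt{1-2\iota^2}$, define

$$\begin{aligned}a_s&=(\rho\alpha_0,\ -\rho\alpha_1\zeta_s,\ 0,\ \iota,\ 0),\\ b_{si}&=(-\rho\beta_0,\ \rho\beta_1\zeta_s,\ \rho\beta_2\zeta'_{si},\ \iota,\ \iota\chi_{si}),\\ w^\star&=(\gamma_0/\rho,\ \gamma_1\zeta_J/\rho,\ \gamma_2\zeta'_{JI}/\rho,\ \iota B,\ -\iota B\chi_{JI}).\end{aligned}$$

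These vectors use $2n+3\le d$ coordinates. Assumption 3.1 holds because $\|\gamma\|\le B-2g=\rho^2B$.

Assortment $s$ consists of $b_{s1},\dots,b_{sm_2}$ and $K'=\max\{1,\lfloor e^{k'}/2\rfloor\}$ copies of $a_s$. Both $m_2$ and $K'$ are at most $K/2$, and $e^{k'}/4\le K'\le e^{k'}$. We merge the copies into one *main* outcome. This changes $\mathcal L_T$ by a constant, and the identity of the chosen copy is independent noise.

The stream has three parts.

- The *table* presents each of the $m_1$ assortments $R$ times.
- The *query* presents, $R$ times, the $K'$ copies of $a_J$ together with $b_{JI}$ with its last coordinate set to zero.
- Any remaining rounds present one item with feature $0$.

By (16), the distribution $\pi$ of a query outcome satisfies $\pi(\text{main})\le\frac12$. It does not depend on the signs.

**Step 3: The table's outcomes are almost always main.** By (16) and (17), under $w^\star$ the odds of $b_{si}$ and of the outside option against the main outcome are at most, respectively,

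$$4\exp\big(-L+Q_1\langle\zeta_s,\zeta_J\rangle+Q_2\langle\zeta'_{si},\zeta'_{JI}\rangle-g\chi_{si}\chi_{JI}\big),\qquad4\exp\big(-g-L_1+\alpha_1\gamma_1\langle\zeta_s,\zeta_J\rangle\big).\tag{18}$$

Let $\Xi$ be the sum of the odds of all non-main outcomes over the table. For independent sign vectors, $\mathbb Ee^{y\langle\zeta,\zeta'\rangle}\le e^{y^2/(2n)}$. Since $Q_1+Q_2\le2B$,

$$\mathbb E\,\Xi\le4R\Big[2e^{-g}+(m_2-1)\mu e^{g-L_2}+(m_1-1)m_2\mu e^{g-L}+(m_1-1)\mu e^{-g-L_1}\Big]\le24Re^{-g}=0.02.$$

The first summand covers $b_{JI}$ and the outside option of assortment $J$. In the third we used $m_2\le2e^{L_2}$.

Let $\hat\pi$ be the empirical distribution of the query outcomes. There are at most three outcomes, so bounding KL by the chi-square divergence gives $\mathbb E[R\,\mathrm{KL}(\hat\pi\|\pi)]\le2$. Hence, with probability at least $0.95$,

$$\text{all table outcomes are main},\qquad\Xi\le1,\qquad R\,\mathrm{KL}(\hat\pi\|\pi)\le200.\tag{19}$$

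On this event, Pinsker's inequality gives $\hat\pi(\text{main})\le0.6$.

**Step 4: Any point of the set reveals $\chi_{JI}$.** Assume (19). Suppose the last coordinate $z$ of $w$ satisfies $\chi_{JI}z\ge0$. Let $\pi_w$ be the query distribution under $w$, and $p=\pi_w(\text{main})$.

Under $w$, the main outcome of table assortment $J$ has probability at most $p$. Under $w^\star$, the loss of the whole table is at most $\Xi\le1$. Therefore

$$\mathcal L_T(w)-\mathcal L_T(w^\star)\ge R\big[-\log p+\mathrm{KL}(\hat\pi\|\pi_w)\big]-201.$$

If $p\le0.9$, the first term in the bracket exceeds $0.1$. Otherwise the second does, by Pinsker's inequality. As $0.1R-201>\Delta$, we get $w\notin\mathcal C_T(\Delta)$.

So with probability at least $0.7$, all table outcomes are main and the last coordinate of the algorithm's output has sign $-\chi_{JI}$.

**Step 5: Counting bits.** Now force all table outcomes to be main. The output still identifies $\chi_{JI}$ with probability at least $0.7$.

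Condition on the vectors $\zeta,\zeta'$ and the random tape. The signs and the state $Z$ after the table are jointly independent of $(J,I)$, and the later data do not depend on the signs. Because the signs are independent, the mutual informations between $Z$ and the individual signs sum to at most $M\log2$. By Pinsker's and Jensen's inequalities,

$$0.7\le\frac12+\sqrt{\frac{M\log2}{2m_1m_2}}.$$

Thus $M\ge m_1m_2/9$. Finally, $m_1m_2\ge\min\{T/(3R),\ e^{\mathcal E_K-8g-24B^2/d}\}$, which proves the claim for $K\ge2$.

**The case $K=1$.** Set $L=L_1=Q_1=(B-2g)/2$ and $L_2=Q_2=0$, so $m_2=1$. Assortment $s$ is the single item $a_s$, where

$$a_s=\big(\tfrac\rho{\sqrt2},\ -\tfrac\rho{\sqrt2}\zeta_s,\ 0,\ 0,\ -\iota\chi_{s1}\big),\qquad w^\star=B\big(\tfrac\rho{\sqrt2},\ \tfrac\rho{\sqrt2}\zeta_J,\ 0,\ 0,\ -\iota\chi_{J1}\big).$$

The query is $a_J$ with its last coordinate set to zero, so $\pi(\text{main})=\frac12$. The only non-main outcome is the outside option, and its odds obey the first bound in (18). The rest of Steps 3–5 applies unchanged. ∎

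## D Proof of Theorem 4.6

**The instance.** Let $n=\lceil70\log T\rceil$. By Hoeffding's inequality and a union bound, there are $\zeta_1,\dots,\zeta_{2T}\in\{\pm n^{-1/2}\}^n$ with pairwise inner products at most $1/4$. Set $d=2n+1$, $\theta=112\sqrt n\log T$ and $B=\sqrt3\,\theta$. Then $1\le\Delta_t\le\Delta_T=O(\log^2T)$. Define

$$R=\lceil2(\Delta_T+1)\rceil,\quad m=\Big\lfloor\frac T{6nR}\Big\rfloor,\quad E=\big\lceil\sqrt{T/N}\big\rceil,\quad D=\Big\lfloor\frac T{2E}\Big\rfloor,\quad Q=E(N-1).$$

We have $m=\Omega(T/\log^3T)$ and $\lfloor\sqrt{NT}/4\rfloor\le D\le Q\le2T$.

Draw $\pi_1,\dots,\pi_m\in[Q]$ and $J\in[m]$ uniformly and independently. Write $w=(w_0,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, and let $w^\star=\theta(1,\zeta_J,\zeta_{\pi_J})$. The utilities of the items are the following linear forms, divided by $7\sqrt n$ so that the features have norm at most one:

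$$\begin{aligned}\text{table items }(j\in[m],\,i\in[n],\,\pm):&\quad\tfrac18w_0+3(w_0-\langle\zeta_j,y\rangle)\pm\sqrt n\,(z_i-w_0\zeta_{\pi_j,i}),\\ \text{key item}:&\quad\tfrac18w_0-3(w_0-\langle\zeta_J,y\rangle),\\ \text{candidates }(l\in[Q]):&\quad\langle\zeta_l,z\rangle-\tfrac12w_0.\end{aligned}$$

First each table item, and then the key, is presented for $R$ rounds, as $N$ identical copies with reward $1$. This takes at most $T/2$ rounds. Then come $E$ epochs of $D$ rounds. Each epoch presents the key with reward $3/4$ and its own block of $N-1$ candidates with reward $1$. Any remaining rounds repeat the key.

At $w^\star$, the table items, the key and candidate $\pi_J$ have utility at least $2\log T$. All other candidates have utility at most $-2\log T$. Thus $\sigma_t^2\le T^{-2}$, which proves part 1. Also, with probability at least $1-1/T$ the feedback is *typical*: an offered item is bought exactly when its utility is positive.

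**The MLE policy.** Under typical feedback $\mathcal L_t(w^\star)\le1$, so $w^\star$ lies in every confidence set. After the key has been presented, any $w$ in the set has loss at most $\Delta_T+1<R\log2$. Hence all table forms and the key form are positive at $w$.

Adding the key form to the table forms with $j=J$ gives $|z_i-w_0\zeta_{\pi_J,i}|<w_0/(4\sqrt n)$ for all $i$. So $w_0>0$ and $\|z-w_0\zeta_{\pi_J}\|<w_0/4$. Every candidate $l\ne\pi_J$ therefore has negative utility at $w$.

The optimistic revenue is then at most $1/2$ for these candidates, between $0.7$ and $0.75$ for the key, and above $0.95$ for candidate $\pi_J$. The policy always offers an optimal item, which proves part 2.

**Policies with $M\le m/50$ bits.** Force the feedback to be typical and fix the random tape. The state $Z$ after the table is a function of $\pi_1,\dots,\pi_m$. So the mutual information between $\pi_J$ and $(Z,J)$ is at most $M\log2/m$. By Pinsker's inequality, at a cost of $0.1$ in total variation we may take $\pi_J$ to be uniform and independent of $(Z,J)$. The later contexts depend only on $J$.

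Given $(Z,J)$, consider the run in which no candidate is ever bought, and list its first $\lfloor D/2\rfloor$ offers of candidates. Since $D\le Q$, the list omits $\pi_J$ with probability at least $1/2$. In that case the true run agrees with this run until the list is full or the horizon ends.

If the list fills, the policy has made $\lfloor D/2\rfloor$ offers with regret at least $1/2$ each. Otherwise it never offers candidate $\pi_J$, and it loses at least $1/5$ in each of $D$ rounds. Either way its regret is at least $D/5$.

In the original experiment this happens with probability at least $\frac12-0.1-\frac1T\ge\frac13$, which proves part 3. ∎
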